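# How Many Bipartite Pieces Does a Fractional Perfect Matching Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a fractional matching with bipartite support a *piece*. Let $x$ be a point of the perfect matching polytope of an $n$-vertex graph, and let $0\le\varepsilon\le 1/2$. We prove that the worst-case number of pieces needed to write $(1-\varepsilon)x$ as a convex combination is $\Theta(\log n+\min\{n,1/\varepsilon\}^2)$.

For exact decompositions, pieces therefore save only a constant factor over single perfect matchings in the worst case. If instead each vertex may lose weight $\varepsilon$, distributed arbitrarily over its edges, then $O(1/\varepsilon^2)$ pieces suffice however large the graph is, and this is optimal too. These are existence results; we do not give an efficient algorithm.

## 1 Introduction

By the theorem of Birkhoff [Bir46] and von Neumann [vN53], the BvN Theorem for short, a fractional perfect matching in a bipartite graph can be decomposed greedily into perfect matchings. Vazirani [Vaz20] gave a decomposition algorithm for non-bipartite graphs. There a *fractional perfect matching* means a point of the perfect matching polytope, and the algorithm must keep track of odd cuts. He remarks that the residual graph may become bipartite along the way, after which the greedy algorithm can finish the job.

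This suggests cutting the input into a few bipartite parts at the outset and leaving everything else to the BvN Theorem. We ask how many parts are needed.

Formally, a *piece* is a non-negative vector on the edges that has bipartite support and total weight at most 1 at each vertex. For even $n$, let $\kappa(n,\varepsilon)$ be the least $k$ such that, for every fractional perfect matching $x$ on $n$ vertices,
$$(1-\varepsilon)\,x=\lambda_1y_1+\dots+\lambda_ky_k$$
for some pieces $y_i$ and some $\lambda_i\ge0$ summing to 1. When $\varepsilon=0$, every piece used must itself be a fractional perfect matching. We prove that, uniformly for $0\le\varepsilon\le1/2$,
$$\kappa(n,\varepsilon)=\Theta\big(\log n+\min\{n,1/\varepsilon\}^2\big),$$
where $1/0=\infty$ (Theorem 13).

The term $\log n$ is only the cost of covering every edge. Every point $x$ of the matching polytope dominates an average of $O(1/\varepsilon^2)$ pieces that misses weight at most $\varepsilon$ at each vertex (Theorem 10).

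Two examples explain the two terms. First, let $n$ be a power of 2 and put $1/(n-1)$ on each edge of $K_n$. This vector needs $n-1$ perfect matchings. Label the vertices by binary strings and group the edges by the first bit in which their ends differ. Each group is regular and bipartite, so $\log_2n$ pieces suffice. Fewer bipartite graphs cannot cover $K_n$.

Second, take a rooted tree with $p\ge2$ leaves in which every internal vertex has two children, and join each pair of siblings by an edge. Take two copies, and join every leaf of one to every leaf of the other by a *cross edge*. We call the result *graph $G_p$*; it has $4p-2$ vertices. Each of the $p^2$ cross edges extends to a perfect matching with no other cross edge. We will see that in an exact decomposition of the average of these matchings, each piece contains at most four cross edges.

In a roommates market, a decomposition into pieces is a two-stage lottery. The first stage draws one of $k$ ways of dividing the agents into two sides, and the second runs the BvN lottery across that division. Each pair $e$ is then matched with probability exactly $(1-\varepsilon)x_e$.

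We know of no earlier study of $\kappa$. The bound $\kappa=O(n^2)$ follows from Carathéodory's theorem or from [Vaz20], and $\kappa\ge\log_2n$ follows from the formula of Harary, Hsu and Miller [HHM77] for covering a graph by bipartite graphs. Splitting a simple graph into nearly regular bipartite graphs is a familiar step in edge coloring [KS87, FJ20], but there all edges have the same weight. Treating large and small edge values separately is standard in rounding fractional matchings [BFHR18, Dud24]. Those methods sample a sparse subgraph, and so do not preserve the small values. We credit the sources of our tools where we use them.

## 2 Preliminaries

### 2.1 Pieces

We write $\delta(v)$ for the set of edges at $v$, $\Delta(x)=\max_vx(\delta(v))$, and $c_+=\max\{c,0\}$. Logarithms are to base 2. The following simple decomposition will dispose of a small remainder.

**Lemma 1.** *A vector $x\ge0$ on an $n$-vertex graph is a non-negative combination of at most $\lceil\log n\rceil+\lceil\log\lceil\log n\rceil\rceil$ pieces, with coefficients summing to at most $3\Delta(x)$.*

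*Proof.* A vector $y\ge0$ with bipartite support is $\Delta(y)$ times a piece. A maximum weight cut contains at least half the weight at every vertex. Remove such a cut $\lceil\log\lceil\log n\rceil\rceil$ times. This costs at most $2\Delta(x)$ and leaves a vector $x'$ with $\Delta(x')\le\Delta(x)/\lceil\log n\rceil$. Split $x'$ into $\lceil\log n\rceil$ bipartite parts by binary labels, as in the first example. ∎

### 2.2 Three Known Facts

**Edge coloring** (Sanders and Steurer [SS08]). A loopless multigraph with fractional chromatic index at most $r$, where $r\ge1$, has a proper edge coloring with at most $r+3\sqrt r$ colors.

**Discrepancy** (Beck and Fiala [BF81]). If each column of a real matrix $A$ has $\ell_1$-norm at most 2, then $\|A\sigma\|_\infty\le4$ for some vector $\sigma$ with entries $\pm1$.

**The Local Lemma** [AS00, Lemma 5.1.1]. Consider finitely many events, each determined by a subset of a family of independent coins. Write $E\sim E'$ if two distinct events use a common coin. Suppose there are numbers $\pi(E)\in[0,1)$ with
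$$\Pr[E]\le\pi(E)\prod_{E'\sim E}(1-\pi(E'))\quad\text{for all }E.$$
Then some outcome avoids all the events.

## 3 High Level Idea of the Construction

We want $k$ pieces with an error of $O(1/\sqrt k)$ at each vertex. Multiply $x$ by a number slightly below $k$ and separate each entry into its integer and fractional parts. The integer parts form a multigraph, which we edge color with $k$ colors. This is the only place where odd sets matter.

Color class $j$ is the start of piece $j$. The fractional part of an edge $uv$ must now be spread over the colors missing at both $u$ and $v$. Each vertex misses $\Omega(\sqrt k)$ colors, which is just enough for independent random sets to be likely to meet.

The missing sets are far from independent: the vertices of a heavy triangle may have no missing color in common. However, switching a Kempe chain moves at most two missing colors. We show that a few rounds of random switches therefore give Chernoff-type bounds, whatever the chains are. A flow argument turns these bounds into a distribution of the fractional parts, and the Local Lemma makes them hold at all vertices at once.

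## 4 The Construction

Let $x$ be a point of the matching polytope of a graph $G$. Let $h$ be a multiple of 4 exceeding a sufficiently large absolute constant, and set
$$k=2^h,\qquad s=\sqrt k,\qquad h_0=h/4,\qquad K=2^{h_0},\qquad r=k-16s.$$
The colors are the strings in $\{0,1\}^h$. An *$i$-block* is the set of colors with a given prefix of length $i$. The $K$ different $h_0$-blocks are the *base blocks*. An *$i$-pair* consists of two colors that differ only in bit $i$.

### 4.1 Sites and Tokens

Let $H$ have $\lfloor rx_e\rfloor$ copies of each edge $e$, and let $f_e=rx_e-\lfloor rx_e\rfloor$. The fractional chromatic index of $H$ is at most $r$, so $H$ has a proper coloring with our $k$ colors. The number $M_v$ of colors missing at $v$ satisfies
$$M_v\ge f(\delta(v))+16s.$$

A *chain* of an $i$-pair is a component of the spanning subgraph formed by its two colors. It is a cycle, a path or an isolated vertex. It carries at most two incidences of the form (vertex, color of the pair missing at that vertex).

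For fixed $i$, we may exchange the two colors on any collection of chains of $i$-pairs. This keeps the coloring proper, and flips bit $i$ in the incidences carried by those chains.

**Lemma 2.** *The coloring can be chosen so that every vertex $v$ misses at least $M_v/K-4$ colors of every base block.*

*Proof.* For $i=1,\dots,h_0$ in turn, give each chain of each $i$-pair a sign saying whether it is switched. For a vertex $v$ and an $(i-1)$-block, consider the difference between the numbers of colors missing at $v$ in the two halves of the block. These differences are linear forms in the signs, and their matrix has columns of $\ell_1$-norm at most 2. Choose the signs so that all differences are at most 4 in absolute value.

A block with $c$ missing colors at $v$ then passes at least $c/2-2$ to each half. The accumulated loss is at most $2+1+\frac12+\dots\le4$. ∎

Replace each vertex $v$ by two *sites* $v'$ and $v''$. In each base block, give each of them $\lfloor(M_v/K-4)/2\rfloor$ of the colors missing at $v$, with no color going to both. We regard these colors as *tokens*, which keep their identity when a switch changes their color.

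Replace each edge $uv$ by the *site edges* $u'v''$ and $u''v'$, each of weight $f_{uv}/2$. Until the proof of Theorem 10, the letters $u$ and $v$ denote sites.

Let $a_u$ be the number of tokens of $u$, and let $d(u)$ be the total weight of the site edges at $u$. Site $u$ has exactly $a_u/K$ tokens in each base block. Since $K\le s$,
$$d(u)+5s\le a_u\le k.\tag{1}$$
Put $\eta_u=s/a_u$, so that $\eta_u\le1/5$.

### 4.2 Shuffles

The next definition retains all that we need to know about chains.

**Definition 3.** A *shuffle* has rounds $i=h_0+1,\dots,h$. In round $i$ the tokens are partitioned into *cells* of size at most two. The partition may depend arbitrarily on the past, subject to two rules.

1. The colors of the tokens in a cell belong to a single $i$-pair.
2. Two tokens of one site whose colors belong to the same $i$-pair form a cell.

Each cell then tosses an independent fair coin and, on heads, flips bit $i$ of its tokens.

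Switching chains at random is a shuffle, with the tokens carried by a chain forming a cell.

In any shuffle, the tokens of a site keep distinct colors. Let $F_u$ be the final set of colors of $u$. Let $B_i(t)$ be the $i$-block containing token $t$ after round $i$, with $B_{h_0}(t)$ its base block. The token never leaves this block.

The following lemma is an adaptive form of Finner's generalized Hölder inequality [Fin92].

**Lemma 4.** *For each token $t$, let $\varphi_t\ge0$ be a function on the colors, and let $\Phi_t(B)$ be its root mean square over a block $B$. In every shuffle, $\prod_t\Phi_t(B_i(t))$ is a supermartingale.*

*Proof.* Given the past, each token moves to either half of its block with probability $1/2$. Hence $\mathbb E\,\Phi_t(B_i(t))^2=\Phi_t(B_{i-1}(t))^2$. By Cauchy–Schwarz, the expected product over a cell is at most its previous value. Different cells use independent coins. ∎

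Given numbers $\theta_v\in[-\frac1{10},\frac1{10}]$, one for each site, and a set $X$ of colors, define
$$S(X)=\sum_v\theta_v|F_v\cap X|,\qquad\Lambda=\frac1k\sum_va_v(\theta_v+2\theta_v^2).$$

**Lemma 5.** *The following hold in every shuffle.*

(a) *For a fixed set $X$, $\ \mathbb E\,e^{S(X)}\le e^{|X|\Lambda}$.*

(b) *Suppose $\theta_u=0$. Let $T$ be a fixed set of tokens of $u$, and let $X$ be their final set of colors. Then $\mathbb E\,e^{S(X)}\le e^{5a_u+|T|\Lambda}$.*

(c) *Suppose all $\theta_v\ge0$. Let $D$ be the event that two given tokens both end at color $j$ and never share a cell. Then $\mathbb E[e^{S(\{j\})}\mathbf 1_D]\le2(K/k)^2e^\Lambda$.*

*Proof.* For a token $t$ of site $v$, take $\varphi_t=\exp(\theta_v\mathbf 1_X)$. With $\rho(B)=|X\cap B|/|B|$, we have
$$\Phi_t(B)^2=1+(e^{2\theta_v}-1)\rho(B).$$
If $B'$ is a half of $B$, then $|\rho(B')-\rho(B)|\le\rho(B)$. Since $e^{1/5}-1\le1/4$, this gives
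$$\Phi_t(B')\le e^{\rho(B)/8}\,\Phi_t(B).\tag{2}$$

(a) The sum of $\rho(B_{h_0}(t))$ over the tokens of $v$ is $a_v|X|/k$. Also $(e^{2\theta_v}-1)/2\le\theta_v+2\theta_v^2$. So the initial product in Lemma 4 is at most $e^{|X|\Lambda}$. The final product is $e^{S(X)}$.

(b) Write $a=a_u$ and choose $i_1$ with $a\le2^{i_1}<2a$. By (1), $h_0\le i_1\le h$. For each $i_1$-block $B$, let $\nu_B$ and $\mu_B$ be the numbers of tokens of $u$ and of $T$, respectively, in $B$ after round $i_1$.

For each later round $i$ and each $i$-pair, toss in advance the coin to be used by the cell containing the tokens of $u$ in that pair. There is at most one such cell, by rule 2. Condition on these coins and on the rounds up to $i_1$. This fixes the paths of the tokens of $u$, and hence fixes $X$, with $|X\cap B|=\mu_B$.

In the later rounds, treat cells with no token of $u$ as in Lemma 4, and apply (2) to the partners of the tokens of $u$. The partners of one token of $u$ lying in $B$ increase the product by a total factor of at most
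$$\exp\Big(\frac18\sum_{\ell\ge1}\min\{1,\nu_B2^{-\ell}\}\Big)\le\exp\Big(\frac{\log\nu_B+2}8\Big)\le e^{1/4}\sqrt{\nu_B}.$$
Thus, given the rounds up to $i_1$, the expectation of $e^{S(X)}$ is at most $e^{a/4}\prod_t\Psi_t(B_{i_1}(t))$, where
$$\Psi_t(B)^2=\begin{cases}\nu_B&\text{if }t\text{ belongs to }u,\\ 1+(e^{2\theta_v}-1)\mu_B/|B|&\text{if }t\text{ belongs to }v\ne u.\end{cases}$$

Bound this product by its sum over all attainable arrays $(\nu,\mu)$. There are at most $(2^{a+2^{i_1}})^2\le64^a$ of them. For fixed arrays, Lemma 4 applies to the functions $\Psi_t$, viewed as constant on $i_1$-blocks. Each token of $u$ has initial factor $(a/2^{i_1})^{1/2}\le1$. The other initial factors multiply to at most $e^{|T|\Lambda}$, as in (a). Finally, $64e^{1/4}\le e^5$.

(c) Take $X=\{j\}$, and omit the two given tokens from the product. Its initial value is still at most $e^\Lambda$. Multiply it by the indicator that, so far, the two tokens have stayed in the blocks containing $j$ and have not shared a cell.

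In round $i$ this indicator survives with probability at most $1/4$. By (2), the at most two partners each gain a factor of at most $\exp(2^{-(h-i+1)}/8)$. The other cells behave as in Lemma 4. Over all rounds, the expectation is multiplied by at most $(K/k)^2e^{1/4}$. The two omitted tokens contribute at most $e^{1/5}$, and $e^{1/4+1/5}\le2$. ∎

We also need a way to ignore irrelevant tokens. Let $U$ consist of all tokens of certain sites, or of all tokens in one base block. Let $Z\ge0$ be a function of their final colors. Define $\mathrm{val}_i(Z)$ as the maximum of $\mathbb E Z$ over all ways of running rounds $i+1,\dots,h$ on $U$ alone, starting from the colors after round $i$.

This value depends only on those colors, and $\mathrm{val}_h(Z)=Z$. A legal partition of all tokens restricts to a legal partition of $U$. Hence, given the past and the partition used in round $i$,
$$\mathbb E\,\mathrm{val}_i(Z)\le\mathrm{val}_{i-1}(Z).\tag{3}$$
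Conversely, a shuffle of $U$ extends to one of all tokens. So a bound on $\mathbb EZ$ that holds in every shuffle also bounds $\mathrm{val}_{h_0}(Z)$.

### 4.3 Distributing the Fractional Parts

In this subsection the sets $F_u$ are fixed. A *weighting* $w$ is obtained from the site edge weights by setting some of them to zero. In particular $0\le w_{uv}\le1$.

Each site edge is *owned* by the end with more tokens, with ties broken once and for all. Let $N^+(u)$ be the neighbors of $u$ along edges it owns, and $N^-(u)$ its other neighbors. Let $d_w^\pm(u)$ be the corresponding total weights, and let $d_w(u)$ be their sum.

Set $q_{uv}(j)=k/(a_ua_v)$ for $j\in F_u\cap F_v$, and $q_{uv}(j)=0$ otherwise. Write $q_{uv}(J)=\sum_{j\in J}q_{uv}(j)$. For $J\subseteq F_u$ and an independent uniformly random $F_v$, this sum would have mean $|J|/a_u$. Accordingly, we define the *shortage* $P_w(u)$ by
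$$\xi_{uv}(J)=(1-\eta_v)\frac{|J|}{a_u}-q_{uv}(J),\qquad P_w(u)=\max_{J\subseteq F_u}\sum_vw_{uv}\,\xi_{uv}(J)_+.$$

The *price* $z_u(j)$ measures congestion. It is the least integer $z\ge1$ for which the three inequalities
$$\sum_{v\in N^\pm(u)}w_{uv}q_{uv}(j)(1-z\eta_v)_+\le\frac{d^\pm_w(u)+s}{a_u},\qquad\sum_vw_{uv}q_{uv}(j)\le3z\tag{4}$$
hold. Prices depend on $w$, which will be clear from the context. The *toll* of $u$ is
$$Q_w(u)=\sum_v\beta_{uv},\qquad\beta_{uv}=\sum_jw_{uv}q_{uv}(j)\min\{1,(z_u(j)+z_v(j))\eta_u\}.$$
Note that $w$ and $q$ are symmetric in $u$ and $v$, whereas $\xi$ and $\beta$ are not.

**Lemma 6.** *Suppose $P_w(u),Q_w(u)\le300s$ for all $u$. Then there are values $y_{uv}(j)\ge0$ on the site edges, zero unless $j\in F_u\cap F_v$, such that*
$$\sum_jy_{uv}(j)\le w_{uv},\qquad\sum_vy_{uv}(j)\le\frac{d_w(u)+2s}{a_u-s},\qquad\sum_v\Big(w_{uv}-\sum_jy_{uv}(j)\Big)\le1801s.$$

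*Proof.* Each site $u$ determines the values on the edges it owns, using a network with the following arcs:

- an arc from the source to each $v\in N^+(u)$, of capacity $w_{uv}$;
- an arc from each such $v$ to each $j\in F_u$, of capacity $c_{uv}(j)=w_{uv}q_{uv}(j)(1-z_v(j)\eta_u)_+/(1-\eta_v)$;
- an arc from each $j\in F_u$ to the sink, of capacity $(d_w^+(u)+s)/a_u$.

Let $y_{uv}(j)$ be the flow from $v$ to $j$. Any feasible flows satisfy the first inequality. By (4) at $v$,
$$\sum_{u\in N^-(v)}c_{uv}(j)\le\frac{d^-_w(v)+s}{a_v-s}.$$
Together with the sink capacities, this gives the second inequality.

To obtain the third, start with the flow
$$w_{uv}q_{uv}(j)(1-z_u(j)\eta_v)_+(1-z_v(j)\eta_u)_+$$
from $v$ to $j$. If its sum over $j$ exceeds $w_{uv}$, scale it down to that sum. The result is feasible by (4) at $u$.

Since $u$ is the owner, $\eta_u\le\eta_v$. So the weight of $uv$ left uncovered is at most
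$$w_{uv}(1-q_{uv}(F_v))_++\beta_{vu}\le w_{uv}\eta_v+w_{uv}\,\xi_{vu}(F_v)_++\beta_{vu}.$$
Hence site $v$ loses at most $s+P_w(v)+Q_w(v)\le601s$ on the edges it does not own. Now augment each flow to a maximum flow. Augmenting paths never reduce the flow on a source arc, so this bound persists.

It remains to bound the loss of the owner $u$. Consider a cut in its network, and let $J$ be the set of colors on the sink side. The capacity of the cut is at least
$$d_w^+(u)\Big(1-\frac{|J|}{a_u}\Big)+\sum_{v\in N^+(u)}\min\Big\{w_{uv},\sum_{j\in J}c_{uv}(j)\Big\}.$$
Moreover,
$$\sum_{j\in J}c_{uv}(j)\ge\frac{w_{uv}q_{uv}(J)-\beta_{uv}}{1-\eta_v}\ge w_{uv}\frac{|J|}{a_u}-2w_{uv}\,\xi_{uv}(J)_+-2\beta_{uv}.$$
The last expression is also at most $w_{uv}$. So every cut has capacity at least $d_w^+(u)-2P_w(u)-2Q_w(u)$, and $u$ loses at most $1200s$ on the edges it owns. ∎

### 4.4 Bounding the Shortage and the Toll

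**Lemma 7.** *Let $L\ge1$ and let $w$ be a weighting with all weights at most $1/L$. Fix a site $u$, a color $j$, a sign, and numbers $\gamma>0$ and $z\ge1$.*

(a) *In every shuffle, the event*
$$P_w(u)>10s\,(d_w(u)/a_u+\gamma)$$
*has probability at most $e^{(6-L\gamma)a_u}$.*

(b) *For a suitable fixed choice of $\theta_v\in[0,\frac1{10}]$, the event*
$$\sum_{v\in N^\pm(u)}w_{uv}q_{uv}(j)(1-z\eta_v)_+>\frac{d_w^\pm(u)+\gamma s}{a_u}$$
*implies $S(\{j\})>\Lambda+Lz\gamma/10$.*

(c) *For another such choice, the event $\sum_vw_{uv}q_{uv}(j)>2d_w(u)/a_u+\gamma$ implies $S(\{j\})>\Lambda+L\gamma/10$.*

*Proof.* Put $\tau=a_u/(10s)$. Then $\tau q_{uv}(j)=\eta_v/10$ for $j\in F_u\cap F_v$. We also use $a_v\eta_v/k=1/s$.

(a) Fix a set of tokens of $u$ and let $J$ be their final colors. For a set $N$ of neighbors of $u$, take $\theta_v=-\eta_v/10$ on $N$ and zero elsewhere. Then $\Lambda\le-\sum_{v\in N}(1-\eta_v)/(10s)$, so Lemma 5(b) gives
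$$\mathbb E\exp\Big(\tau\sum_{v\in N}\xi_{uv}(J)\Big)\le e^{5a_u}.$$
Since $Lw_{uv}\le1$, convexity gives
$$\exp(L\tau w_{uv}\,\xi_{uv}(J)_+)\le1+Lw_{uv}e^{\tau\xi_{uv}(J)}.$$
Multiplying over $v$ and expanding the product, we get
$$\mathbb E\exp\Big(L\tau\sum_vw_{uv}\,\xi_{uv}(J)_+\Big)\le e^{5a_u}\prod_v(1+Lw_{uv})\le e^{5a_u+Ld_w(u)}.$$
Apply Markov's inequality and sum over the $2^{a_u}$ sets of tokens.

(b) Take $\theta_v=Lw_{uv}z\eta_v(1-z\eta_v)_+/10$ on $N^\pm(u)$ and zero elsewhere. The event implies
$$S(\{j\})>\frac{Lz(d_w^\pm(u)+\gamma s)}{10s}.$$
Since $(1-z\eta_v)_+(1+2\theta_v)\le1$, we have $\Lambda\le Lz\,d^\pm_w(u)/(10s)$.

(c) Take $\theta_v=Lw_{uv}\eta_v/10$. The event implies $S(\{j\})>2Ld_w(u)/(10s)+L\gamma/10$, and $\Lambda\le2Ld_w(u)/(10s)$. ∎

Call a site edge *large* if its weight exceeds $k^{-2}$, and *small* otherwise. Each site meets at most $k^3$ large edges.

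**Lemma 8.** *Let $w$ be the weighting consisting of the large edges. In every shuffle and for every site $u$, the probability that $P_w(u)>300s$ or $Q_w(u)>300s$ is at most $e^{-h^3/20}$.*

*Proof.* By Lemma 7(a) with $L=1$ and $\gamma=7$, the shortage exceeds $80s$ with probability at most $e^{-s}$.

Next consider a price $z_v(j)$. If it exceeds an integer $z\ge1$, then one of the inequalities (4) at $v$ fails for $z$. So one of the two events of Lemma 7(b) occurs with $\gamma=1$, or the event of Lemma 7(c) occurs with $\gamma=z$. Lemma 5(a) and (c) now give
$$\Pr[z_v(j)>z]\le3e^{-z/10},\qquad\Pr[z_v(j)>z\text{ and }D]\le6(K/k)^2e^{-z/10}\tag{5}$$
for every event $D$ as in Lemma 5(c). Both bounds also hold for $z=0$. Summing the second over $z\ge0$ yields
$$\mathbb E[z_v(j)\mathbf 1_D]\le64(K/k)^2.\tag{6}$$

For a token $t$ of $u$, let $Y_t$ be the contribution of its final color to $Q_w(u)$. This is a sum over the tokens $t'$ of neighbors $v$ that end at the same color as $t$. We split it into two parts.

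First take the tokens $t'$ that never share a cell with $t$. For each $v$, the base block of $t$ offers $a_v/K$ choices of $t'$ and $k/K$ choices of the color. By (6), applied to both prices, the expected contribution is at most
$$\sum_v\frac{a_v}K\cdot\frac kK\cdot\frac{w_{uv}k}{a_ua_v}\cdot128\Big(\frac Kk\Big)^2\eta_u\le128\eta_u.$$

Now take the tokens that do share a cell with $t$. Each contributes at most $k/(a_ua_v)\le\eta_u$. The partner of $t$ in round $i$ ends at the same color as $t$, without sharing a cell with it again, with probability at most $2^{-(h-i)}$. These probabilities sum to at most 2. Hence $\mathbb EY_t\le130\eta_u$ in every shuffle.

Let $Y_t'=\min\{Y_t,6h^6\eta_u\}$. If all prices at $u$ and at its neighbors along large edges are at most $h^3$, then $Y'_t=Y_t$ for all $t$, by the last inequality in (4). By (5), this condition fails with probability at most $3k(k^3+1)e^{-h^3/10}$.

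For a base block $B$, let $Y_B$ be the sum of $Y'_t$ over the tokens of $u$ in $B$. It depends only on tokens in $B$. It is at most $b:=6h^6s/K$, and its mean is at most $130s/K$ in every shuffle. As $e^c\le1+2c$ on $[0,1]$,
$$\mathrm{val}_{h_0}(e^{Y_B/b})\le e^{260s/(Kb)}.$$
In each round, different base blocks use different coins. So by (3), $\prod_B\mathrm{val}_i(e^{Y_B/b})$ is a supermartingale. Markov's inequality gives
$$\Pr\Big[\sum_BY_B>300s\Big]\le e^{-40s/b}\le e^{-K/h^6}.$$
For large $h$, the three failure probabilities sum to at most $e^{-h^3/20}$. ∎

### 4.5 Satisfying All Sites at Once

A site may meet arbitrarily many small edges. We handle them with the stratification by weight that Harvey [Har13] used for matrix discrepancy.

**Lemma 9.** *Chains can be switched so that, both for the weighting of large edges and for the weighting of small edges, every site has shortage and toll at most $300s$.*

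*Proof.* We list the events to be avoided. Each event $E$ comes with a number $\lambda(E)$ such that $\Pr[E]\le e^{-\lambda(E)}$ in every shuffle.

For each site $u$, take the event of Lemma 8, with $\lambda=h^3/20$. It involves only the sites within two large edges of $u$. There are at most $k^7$ of these.

For $\ell\ge2$, let $w_\ell$ consist of the edges with weight in $(k^{-\ell-1},k^{-\ell}]$. For each site $u$ meeting $g\ge1$ of these edges, put
$$L=k^\ell,\qquad\gamma=\frac{d_{w_\ell}(u)}{2a_u}+2^{-\ell},\qquad\lambda=\frac{L\gamma}{20}\ge\frac g{40k^2}+\frac{(k/2)^\ell}{20}.$$
Take the union of the events of Lemma 7 for $w_\ell$ and $u$, with $z=1$, over all colors and both signs. By Lemmas 7 and 5(a), its probability is at most
$$e^{(6-L\gamma)a_u}+3ke^{-L\gamma/10}\le e^{-\lambda}.$$
It involves $g+1$ sites.

Suppose all listed events are avoided. The claim for large edges is immediate. At each site, the numbers $\gamma$ sum to at most 1 over $\ell$. Adding the inequalities over $\ell$ shows that the weighting of small edges has shortage at most $20s$ and satisfies (4) with $z=1$. All its prices are then 1, so its toll is at most $a_u\cdot3\cdot2\eta_u=6s$.

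To avoid the events, put $\pi(E)=e^{-\lambda(E)/(2h)}$. Each event $E$ involves at most $k^7\lambda(E)$ sites. For large $h$, the sum of $\pi$ over the events involving a given site is at most
$$k^7e^{-h^2/40}+\sum_{\ell\ge2}(k^{\ell+2}+1)\,e^{-(k/2)^\ell/(40h)}\le k^{-9}.$$

We choose the switches one round at a time, writing $\mathrm{val}_i(E)$ for the value of the indicator of $E$. In round $i$, the current coloring determines the chains and hence the cells. Say that $E$ *jumps* if
$$\mathrm{val}_i(E)>e^{\lambda(E)/h}\,\mathrm{val}_{i-1}(E).$$
By (3) and Markov's inequality, this has probability at most $e^{-\lambda(E)/h}=\pi(E)^2$.

Whether $E$ jumps depends on the coins of at most $k^8\lambda(E)$ cells, each meeting at most two sites. So the events sharing a coin with $E$ have total $\pi$ at most $2\lambda(E)/k$, and
$$\prod_{E'\sim E}(1-\pi(E'))\ge e^{-4\lambda(E)/k}\ge\pi(E).$$
By the Local Lemma, the switches in this round can be chosen so that no event jumps.

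After all $3h/4$ rounds, $\mathrm{val}_h(E)\le e^{-\lambda(E)/4}<1$. This value is the indicator of $E$, so $E$ does not occur. ∎

**Theorem 10.** *Let $x$ be a point of the matching polytope of any graph, and let $0<\varepsilon\le1$. There are $O(1/\varepsilon^2)$ pieces whose average $y$ satisfies $y\le x$ and $\Delta(x-y)\le\varepsilon$. The implied constant is absolute.*

*Proof.* Take the coloring given by Lemma 9. Apply Lemma 6 to the large edges and to the small edges, and add the two results. By (1), the load on site $u$ in any one color is at most $(d(u)+4s)/(a_u-s)\le1$.

Let $y_j$ consist of color class $j$ of $H$, together with the values $y_{uv}(j)$ moved back to the edges of $G$. A vertex covered by color class $j$ has no token of color $j$, and every other vertex has at most one. Hence $\Delta(y_j)\le1$.

The fractional part of $y_j$ joins vertices whose token of color $j$ belongs to their first site to vertices whose token of color $j$ belongs to their second site. The color class is a matching on other vertices. So the support of $y_j$ is bipartite, and $y_j$ is a piece.

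We have $\sum_jy_j\le rx$. At each vertex, the two weightings and the two sites leave at most $4\cdot1801s$ uncovered. Therefore $y=\frac1k\sum_jy_j$ satisfies $y\le x$ and
$$\Delta(x-y)\le\frac{16s+7204s}k=\frac{7220}{\sqrt k}.$$
Choose the least admissible $k$ with $k\ge(7220/\varepsilon)^2$. ∎

## 5 Bounding the Number of Pieces

We return to graph $G_p$. In each of its two trees, an internal vertex $v$ forms a triangle with its children. These triangles partition the non-cross edges. For a vector $y$, let $\sigma_v(y)$ be 1 minus the weight of the triangle of $v$. Let $\sigma(y)=\sum_v\sigma_v(y)$, summed over both trees.

If $y$ is a piece, then $\sigma_v(y)\ge0$. Indeed, one edge of the triangle is absent and the other two share a vertex.

**Lemma 11.** *For every piece $y$ of $G_p$, there is a set of at most four cross edges such that the other cross edges have total weight at most $2\sigma(y)$.*

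*Proof.* Consider one tree. For a leaf $v$, let $g(v)$ be the weight of its cross edges. For an internal vertex $v$ with children $l$ and $l'$, let $g(v)=y_{vl}+y_{vl'}$. The degree constraints at the children give
$$g(l)\le y_{vl'}+\sigma_v,\qquad g(l')\le y_{vl}+\sigma_v,\qquad\text{so}\quad g(l)+g(l')\le g(v)+2\sigma_v.\tag{7}$$
Let $R(v)$ be the sum of $\sigma$ over the internal vertices of the subtree at $v$. By (7), the leaves of this subtree have total $g$ at most $g(v)+2R(v)$.

Call $v$ *split* if $y_{vl}$ and $y_{vl'}$ are both positive. In that case $y_{ll'}=0$ and $g(v)=1-\sigma_v$.

We claim that if the subtree at $v$ has no split vertex, then all but one of its leaves have total $g$ at most $2R(v)$. This is trivial when $v$ is a leaf. Otherwise, say $y_{vl}=0$. Then $g(l')\le\sigma_v$, so the leaves below $l'$ contribute at most $\sigma_v+2R(l')$. Applying induction to $l$ proves the claim.

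Let $o$ be the root. If there is a split vertex, let $v$ be a deepest one. By the claim for its children, all but two leaves below $v$ contribute at most $2R(v)-2\sigma_v$. Summing (7) over the internal vertices outside the subtree at $v$ shows that the leaves outside it contribute at most
$$g(o)-g(v)+2R(o)-2R(v)\le\sigma_v+2R(o)-2R(v).$$

In either case, all but at most two leaves of the tree have total $g$ at most $2R(o)$. Take the cross edges joining the exceptional leaves of the two trees. ∎

**Theorem 12.** *Graph $G_p$ has a fractional perfect matching $x$ such that every convex combination $y$ of $k$ pieces satisfies*
$$2\|x-y\|_1\ge1-4k/p^2.$$
*In particular, an exact decomposition of $x$ needs at least $p^2/4$ pieces.*

*Proof.* Extend a given cross edge as follows. In each tree, consider the path from the root to the end of the cross edge. Match each internal vertex on this path to its child off the path. For each internal vertex off the path, match its two children to each other.

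This gives a perfect matching with one edge from every triangle. Let $x$ be the average of these $p^2$ matchings. Then $\sigma(x)=0$, and every cross edge has value $1/p^2$.

Let $e_1$ and $e_2$ be the parts of $\|x-y\|_1$ on non-cross and cross edges, respectively. Then $\sigma(y)\le e_1$. Since $\sigma$ is affine, Lemma 11 gives a set of at most $4k$ cross edges outside which $y$ has cross weight at most $2e_1$. The cross weight of $x$ outside that set is at least $1-4k/p^2$. Hence $1-4k/p^2\le2e_1+e_2$. ∎

Suppose $p\le1/(8\varepsilon)$, and that $y\le x$ and $\Delta(x-y)\le\varepsilon$. Then $\|x-y\|_1\le2p\varepsilon\le1/4$, and so
$$k\ge p^2/8.\tag{8}$$
Thus Theorem 10 is optimal up to its constant.

**Theorem 13.** *For even $n\ge2$ and $0\le\varepsilon\le1/2$,*
$$\kappa(n,\varepsilon)=\Theta\big(\log n+\min\{n,1/\varepsilon\}^2\big),$$
*with absolute implied constants. Moreover, for $\varepsilon>0$,*
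$$\log n\le\kappa(n,\varepsilon)\le\log n+\log\log n+O(1/\varepsilon^2).$$

*Proof.* Carathéodory's theorem gives $\kappa=O(n^2)$, since $1-\varepsilon$ times a perfect matching is a piece.

For $\varepsilon>0$, apply Theorem 10 with $\varepsilon/3$, and then apply Lemma 1 to $x-y$. This writes $x$ as a combination of $\log n+\log\log n+O(1/\varepsilon^2)$ pieces, with coefficients summing to at most $1+\varepsilon$. For $(1-\varepsilon)x$ the coefficients sum to some $c\le1$. Dividing the coefficients by $c$ and multiplying the pieces by $c$ gives a convex combination.

For the lower bounds, first take the uniform vector on $K_n$. The bipartitions of the $k$ pieces must separate every pair of vertices, so $2^k\ge n$.

Next let $p=\lfloor\min\{(n+2)/4,\,1/(8\varepsilon)\}\rfloor$. If $p\ge2$, pad $G_p$ with disjoint edges of value 1 to reach $n$ vertices. Restricting a decomposition to $G_p$ and using (8) gives $\kappa\ge p^2/8$. If $p<2$, then $\min\{n,1/\varepsilon\}$ is bounded and the first lower bound suffices. ∎

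## 6 Discussion

Vazirani [Vaz20] asks why matching problems are so regularly harder in non-bipartite graphs. For decompositions, Theorem 13 measures the gap. At any fixed accuracy, the worst graph needs asymptotically the same number of bipartite pieces as are needed merely to cover $K_n$. At accuracy $1/n$, quadratically many are needed, and nested triangles already force this.

Our constants are large and have not been optimized. The proof of Lemma 9 uses the quantities $\mathrm{val}_i$, which we do not know how to compute efficiently. It remains open whether the decomposition of Theorem 10 can be found in time polynomial in $n$ and $1/\varepsilon$.

The leading constant in the exact case is also open. The union of two perfect matchings is bipartite, so pairing the terms of a Carathéodory decomposition and using Theorem 12 gives
$$(1/64-o(1))\,n^2\le\kappa(n,0)\le(1/4+o(1))\,n^2.$$
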